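\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Private sampling with exact marginals: near-optimal bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Private sampling, introduced by Boedihardjo, Strohmer and Vershynin, produces differentially private synthetic data without noise. A random subset of the Boolean cube $\{-1,1\}^p$ is reweighted to have exactly the same marginals up to dimension $d$ as the $n$ true records, and synthetic records are drawn from it. With $N=\binom{p}{\le d}$, their method can release about $\e\sqrt n/(e^{2d}N)$ records. We give a polynomial-time private sampler that releases $\e n/\sqrt N$ records, up to a polylogarithmic factor for fixed $d$, and we prove that no sampler with exact marginals can release more than $18\e n/\sqrt N$. Under $(\e,\beta)$-differential privacy, for fixed $d$, large $n$ and small $\beta$, the optimal number has order $\e^2n^2/(N\log(1/\beta))$. We also find, up to a constant factor and for every $1\le d\le p$, the sample size at which the marginals of two samples can be matched: it is $N(1+(d-p/2)_+^2/p)$. The main tools are a flat reproducing kernel on the cube, truncation of Gaussian fields, and a semidefinite Lipschitz extension.
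\end{abstract}

\maketitle

\section{Introduction}

Synthetic data are meant to stand in for records that cannot be shared. Most methods that make them differentially private first perturb some statistics of the true data and then fit a distribution to the perturbed values. The synthetic records are therefore drawn from a distribution whose statistics are already wrong.

Boedihardjo, Strohmer and Vershynin \cite{BSV} showed that this can be avoided. For data from a regular distribution on the Boolean cube, they construct a density whose low-dimensional marginals are \emph{exactly} those of the true data. It depends so weakly on each record that a small sample from it is private. The synthetic marginals are then unbiased, and their only error is ordinary sampling error.

The sample has to be very small, however. If $n$ is the number of true records and $N$ is the number of constraints imposed by the marginals up to dimension $d$, the guarantee of \cite{BSV} covers about $\e\sqrt n/(e^{2d}N)$ synthetic records. Even one synthetic record needs $n\gtrsim e^{4d}N^2$. This leads to the following question:

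\medskip
\centerline{\em How many records can be sampled privately from a density with exact marginals?}
\medskip

We show that for fixed $d$ the answer is $\e n/\sqrt N$, up to logarithmic factors, and that it is attained in polynomial time. In particular, $n\gg N$ true records are enough for private and accurate synthetic data with unbiased marginals. For approximate privacy and large $n$, we find the answer up to a factor that depends only on $d$ and on the regularity of the data. We also replace the factor $e^{2d}$ in the marginal matching theorem of \cite{BSV} by the optimal one, which is a constant for all $d\le p/2$.

\section{Synthetic data and differential privacy}

Two datasets of size $n$ are \emph{adjacent} if they differ in at most one record.

\begin{definition}[see \cite{DR}]
A randomized mechanism $\mathcal M$ is $(\e,\beta)$-differentially private if
$\P\{\mathcal M(X)\in E\}\le e^\e\,\P\{\mathcal M(X')\in E\}+\beta$
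for all adjacent $X,X'$ and all events $E$. If $\beta=0$, it is called $\e$-differentially private.
\end{definition}

We always assume $0<\e\le1$. If noise is allowed, marginals can be approximated from far fewer than $N$ records \cite{HR}, and the square-root error rate for pure privacy was reached recently \cite{Fit,Zou}. A noisy method on a random reduced space is given in \cite{BSV2}. These methods do not match the marginals exactly, and we claim no improvement for the approximate problem.

Another line of work asks for private samples whose law is close in total variation to that of the population \cite{RSSS,CN,ZYE}. It concerns small domains or parametric families. For example, $k$ samples from an unknown $p$-dimensional Gaussian cost about $k+p\sqrt k/\e$ records under approximate privacy \cite{ZYE}; the second term has the same form as our bound for $d=2$. We assume no parametric model and ask for exact agreement with the empirical marginals. For this problem we know of no bound better than that of \cite{BSV}.

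Matching marginals by reweighting is a problem of positive cubature with random nodes. For product measures, Hayakawa, Oberhauser and Lyons \cite{HOL} show that $C_dN$ nodes suffice, where $C_d$ comes from hypercontractivity. Neumayer, Sch\"afer and Ullrich \cite{NSU} show that $O(N\log N)$ nodes drawn from the Lewis density suffice for any $N$-dimensional space, and that the logarithm is needed in general. Both their argument and that of \cite{BSV} pass by duality, as in \cite{MNW}, to a discretization of the $L^1$ norm. There the bound $N\log N$ goes back to Talagrand \cite{Tal90}. Reis and Rothvoss \cite{RR} removed the logarithm for specially chosen weighted points. We remove it for independent random points and polynomials of any degree $d\le p/2$ on the cube.

\section{Main results}

The true data are a sequence $X=(x_1,\dots,x_n)$ in $\{-1,1\}^p$, and the synthetic data are a sequence $Y=(y_1,\dots,y_k)$. A marginal of dimension $j$ is the mass of a set obtained by fixing $j$ coordinates. The marginals of a dataset are those of its empirical distribution. A density is \emph{regular} if it is bounded above and below by positive constant multiples of $2^{-p}$. For $1\le d\le p$, put
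\[
N=\binom p{\le d}=\sum_{j\le d}\binom pj,\qquad D=(d-p/2)_+,\qquad N_*=N\Big(1+\frac{D^2}p\Big).
\]
Thus $N_*=N$ if $d\le p/2$. The letters $C,c$ denote positive absolute constants.

As in \cite{BSV}, we draw a second sample $S=(s_1,\dots,s_m)$, the \emph{reduced space}, and reweight it. The statements in this section are informal. The first one is made precise in Theorem~\ref{thm:match} and Proposition~\ref{prop:matchlower}.

\begin{theorem}[Matching marginals]\label{thm:A}
Let $X$ and $S$ be independent samples from two regular densities. If $\min(n,m)\gg N_*$, then with probability $1-o(1)$ some density on $S$ has exactly the same marginals up to dimension $d$ as $X$. The order $N_*$ is optimal for all $1\le d\le p$.
\end{theorem}

In \cite[Theorem 3.1]{BSV} the requirement is $\min(n,m)\gg e^{2d}N$.

\subsection{Private sampling}
A \emph{sampler} is a deterministic map $X\mapsto h_X$ from datasets to densities; its output is $k$ independent draws from $h_X$. The map may depend on $S$, and we require privacy for every fixed $S$. Multiplying likelihood ratios shows that the output is $\e$-differentially private if
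\begin{equation}\label{eq:ps}
h_X\le e^{\e/k}h_{X'}\quad\text{pointwise, for all adjacent }X,X'.
\end{equation}
This is \cite[Lemma 3.3]{BSV}. The converse follows by considering the outputs $(y,\dots,y)$.

\subsection{Difficulties and their resolution}
Suppose the weight of $s\in S$ is a function of $F(s)$, where $F$ is a polynomial of degree $d$ fitted to the data. A typical record changes $F(s)$ by about $\sqrt N/n$, but a record close to $s$ changes it by about $N/n$. Privacy is governed by the worst case. We cannot simply clip the contribution of each record, because $F$ depends on the data nonlinearly.

We therefore arrange that $F(s)$ is a smooth function of the marginals, and write it as a difference of two convex functions. Each of these is a supremum of affine functions of the marginals, and we clip inside the supremum. A semidefinite relaxation keeps the problem convex. The new value has small sensitivity on all datasets, and on typical datasets it \emph{equals} the old one.

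\subsection{Algorithm}
Here is an outline; the details are in Section~\ref{s:alg}.
\begin{enumerate}[1.]
\item Draw $S$ uniformly from the cube and check that it is well conditioned.
\item Fit the polynomial $F$ by minimizing a smooth, strongly convex function.
\item Replace each value $F(s_i)$ by its clipped version.
\item Turn these values into bounded positive weights, and draw $k$ points from $S$.
\end{enumerate}
Our main result is made precise in Theorems~\ref{thm:privacy}, \ref{thm:accuracy} and~\ref{thm:lower}.

\begin{theorem}[Privacy, accuracy and optimality]\label{thm:B}
Let $m\gg N^2\log N$.
\begin{enumerate}[(a)]
\item The algorithm runs in polynomial time and succeeds with high probability.
\item It is $\e$-differentially private if
\[
k\le \frac{\e n}{L\sqrt N},\qquad\text{where } L=O_d\big(\log^{\max(1,d/2)}(mn)\big).
\]
\item If $X$ is a sample of size $n\gg N_*$ from a regular density, then with high probability $h_X$ has exactly the same marginals up to dimension $d$ as $X$. If also $k\gg\log N$, the marginals of $Y$ are within $o(1)$ of those of $X$.
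\item Every $\e$-differentially private sampler that matches the marginals exactly, as in (c), has $k\le18\e n/\sqrt N$.
\item Under $(\e,\beta)$-differential privacy, with $\beta\le(\e/32n)^2$ and $n\ge C_dN\log(1/\beta)/\e$, the largest possible $k$ for such samplers is $\Theta_d\big(\e^2n^2/(N\log(1/\beta))\big)$.
\end{enumerate}
\end{theorem}

\subsection{Further remarks}
Like \cite[Theorem 3.5]{BSV}, the precise statements also cover densities that are only bounded above, with an arbitrarily small prescribed bias. They hold for all $d$. If $d=o(p)$ and $m,n\le N^{O(1)}$, they give $L=N^{o(1)}$, so the exponent of $N$ in (b) remains optimal. We do not know whether the logarithms in $L$ are needed, nor the optimal $k$ when $d$ is proportional to $p$.

The reduced space in Theorem~\ref{thm:B} is larger than the one in \cite{BSV}, which has size $e^{2d}N$. With the optimal size $m\asymp N_*$ one can still release $k\asymp\e n/(N_*\log n)$ records, for every $d$; see Remark~\ref{rem:blocks}.

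Sections~\ref{s:fourier}--\ref{s:match} prove Theorem~\ref{thm:A}, and Sections~\ref{s:select}--\ref{s:lower} prove Theorem~\ref{thm:B}.

\section{Fourier analysis}\label{s:fourier}

For functions on the cube, the norms $\|\cdot\|_q$ and the inner product refer to the uniform probability measure. The Euclidean norm of a vector is $|\cdot|$. The Walsh functions are $w_J(x)=\prod_{j\in J}x(j)$, and $\hat F_J=\ip F{w_J}$. Put $w(x)=(w_J(x))_{|J|\le d}\in\R^N$, so that $|w(x)|=\sqrt N$. The space $W$ of polynomials of degree at most $d$ consists of the functions $F_\theta=\ip\theta{w(\cdot)}$, and $\|F_\theta\|_2=|\theta|$.

We write $\E_X$ and $\E_S$ for averages over the sequences $X$ and $S$. The marginals of $X$ up to dimension $d$ determine, and are linear functions of, the vector
\[
a_X=\E_Xw\in\R^N .
\]
Hypercontractivity \cite[Theorems 9.21 and 9.22]{OD} states that
\begin{equation}\label{eq:hyper}
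\|F\|_b\le(b-1)^{d/2}\|F\|_2\quad(b\ge2),\qquad \|F\|_2\le e^d\|F\|_1\qquad\text{for }F\in W.
\end{equation}

Set $q=2d$, and consider the seminorm
\[
\|u\|_*=\sup\{\ip uF:\ F\in W,\ \|F\|_1\le1\}.
\]
If $q'$ is the conjugate exponent, then $\|F\|_{q'}\le\|F\|_1^{1-1/d}\|F\|_2^{1/d}\le e\|F\|_1$ on $W$. Hence
\begin{equation}\label{eq:starq}
\|u\|_*\le e\|u\|_q .
\end{equation}
Write $\Psi_x(y)=\Psi(xy)$, with the coordinatewise product, and $(\Psi*u)(x)=\ip{\Psi_x}u$. If $\hat\Psi_J=1$ for all $|J|\le d$, then $\|\Psi*u\|_*=\|u\|_*$.

\subsection{A flat reproducing kernel}
The obvious such kernel, $\sum_{|J|\le d}w_J$, has a peak of height $N$. We lower this peak using frequencies above $d$, by a discrete version of Hestenes' reflection \cite{Hes}. From now on
\[
r=40+\lceil D^2/p\rceil,\qquad\text{so that}\quad N_*\le rN\le41N_*.
\]

\begin{lemma}[Flat kernel]\label{lem:kernel}
There is an absolute constant $C_0\ge e$ such that the following holds with $A=C_0^r$ and $\eta=(Ad)^{-5}$. If $r\le c_0d$, where $c_0>0$ is any sufficiently small absolute constant, then there is a function $\Psi$ with $\hat\Psi_J=1$ for $|J|\le d$ and
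\[
\max_J|\hat\Psi_J|\le A,\qquad\|\Psi\|_2\le A\sqrt N,\qquad\|\Psi\|_\infty\le\eta N.
\]
\end{lemma}

\begin{proof}
Let $\rho_j=\binom pj^{-1}\sum_{|J|=j}w_J$, and let $\partial\rho_j=\rho_{j+2}-\rho_j$.

\emph{Step 1: differences.} We claim that for $j+2r\le p$,
\begin{equation}\label{eq:diff}
\|\partial^r\rho_j\|_\infty\le2^r\binom{l+r}r^{-1},\qquad l=\min(j,\,p-2r-j).
\end{equation}
Choose uniformly at random $r+l$ disjoint pairs $I_1,\dots,I_{r+l}$ of coordinates, and $j-l$ further coordinates. Form $J$ from these further coordinates and one element, chosen by a fair coin, of each of the last $l$ pairs. Expanding the product shows that
\[
\partial^r\rho_j(y)=\E\, w_J(y)\prod_{i\le r}(w_{I_i}(y)-1).
\]
The average over the coins vanishes unless $y$ is constant on each of the last $l$ pairs. The product vanishes unless $y$ is nonconstant on each of the first $r$ pairs. Since the pairs are exchangeable, this pattern has probability at most $\binom{l+r}r^{-1}$. This proves \eqref{eq:diff}.

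\emph{Step 2: construction.} Let $b_1,\dots,b_r$ be the Lagrange coefficients for which $T(0)=\sum_ib_iT(4r+i)$ for all polynomials $T$ of degree less than $r$. Then $|b_i|\le(5r)^{r-1}/((i-1)!(r-i)!)$, so $\sum_i|b_i|\le C^r$. For each $0\le j\le d$ put
\[
u=d+1-j,\qquad \nu=\lceil u/(8r)\rceil,\qquad j_i=j+2\nu(4r+i)\quad(1\le i\le r).
\]
Then
\begin{equation}\label{eq:nodes}
0\le j_i-\Big(d+1+\frac{iu}{4r}\Big)\le10r.
\end{equation}
Since $d\le p/2+\sqrt{rp}$ and $r\le c_0p$, we have $d<j_i\le\frac54(d+1)+10r\le0.7p$. Define
\[
\Psi=\sum_{j\le d}\binom pj\Big(\rho_j-\sum_{i=1}^rb_i\rho_{j_i}\Big).
\]
Clearly $\hat\Psi_J=1$ for $|J|\le d$, and $\sum_J|\hat\Psi_J|\le C^rN$.

\emph{Step 3: Fourier coefficients.} If $|J|=l>d$, then $|\hat\Psi_J|$ is at most the sum of $|b_i|\binom pj/\binom pl$ over the pairs $(i,j)$ with $j_i=l$. By \eqref{eq:nodes}, each $i$ occurs in at most $41r^2$ such pairs. If $j+l\le p$, then $\binom pj\le\binom pl$. Otherwise \eqref{eq:nodes} gives $\frac34u\le2D+12r$, and so $p/2<l\le p/2+2D+15r$. As $l\le0.7p$, in this case
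\[
\binom pj\Big/\binom pl\le\binom p{\lfloor p/2\rfloor}\Big/\binom pl\le\exp\big(C(D+r)^2/p\big)\le C^r.
\]
Thus $\max_J|\hat\Psi_J|\le C^r$. Since $\|\Psi\|_2^2\le\max_J|\hat\Psi_J|\sum_J|\hat\Psi_J|$, the first two bounds hold with $C_0$ independent of $c_0$.

\emph{Step 4: the uniform norm.} We claim that
\begin{equation}\label{eq:extrap}
\Big\|\rho_j-\sum_ib_i\rho_{j_i}\Big\|_\infty\le\Big(\frac{C(u+r)}d\Big)^r.
\end{equation}
This is trivial if $j<d/2$. Otherwise, fix $y$. By Newton's formula, the sequence $z\mapsto\rho_{j+2z}(y)$, $0\le z\le5r\nu$, differs from a polynomial of degree less than $r$ by at most $\binom{5r\nu}r\le(5e\nu)^r$ times the largest absolute value of its $r$-th differences. By \eqref{eq:diff}, where now $l\ge0.3d$, these differences are at most $(7r/d)^r$. The polynomial contributes zero to the left side of \eqref{eq:extrap}, and $r\nu\le u+r$. The claim follows.

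Now let $j\le d$ be random, with probabilities $\binom pj/N$, and put $d_0=\min(d,\lfloor p/2\rfloor)$. For $i\le d_0$ we have $\binom p{i-1}\le\frac i{d_0}\binom pi$, and hence $\binom p{\le i-1}\le\frac i{d_0}\binom p{\le i}$. It follows that $\P\{j\le d_0-z\}\le e^{-z(z-1)/(2d)}$ for integers $z\ge0$. Since $d-d_0\le D+1\le C\sqrt{rd}$, we get $\E(u+r)^r\le(C\sqrt{rd})^r$. So \eqref{eq:extrap} gives
\[
\|\Psi\|_\infty\le N(C_1r/d)^{r/2}.
\]
If $c_0$ is small, then $(C_1r/d)^{r/4}\le(C_1c_0)^{r/4}\le A^{-5}$. The same quantity decreases in $r$ on $[40,c_0d]$, so it is also at most $(40C_1/d)^{10}\le d^{-5}$, because $d\ge40/c_0$. Multiply these two bounds.
\end{proof}

\section{Empirical processes}

The goal of this section is the following deviation inequality. Its error is measured in $L^1$; the corresponding inequality in \cite{BSV} uses $L^2$, which is the source of the factor $e^{2d}$.

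\begin{theorem}[Deviation in $L^1$]\label{thm:dev}
Let $S$ consist of $m$ independent points with density $f\le\Delta/2^p$. Let $\varphi(x,z)=|z|$, or $\varphi(x,z)=b(x)z$ for a fixed function with $|b|\le1$. If $\delta,\gamma\in(0,1/2]$ and $m\ge C\Delta\delta^{-2}N_*\log(1/\gamma)$, then with probability at least $1-\gamma$,
\[
\big|\E_S\varphi(\cdot,F)-\E_f\varphi(\cdot,F)\big|\le\delta\|F\|_1\qquad\text{for all }F\in W.
\]
\end{theorem}

We use two classical results. The first is the Maurey--Pisier inequality \cite[Theorem 2.2]{Pis}. If $\zeta,\zeta'$ are independent standard Gaussian vectors and $\Gamma$ is a Lipschitz $C^1$ map into a finite-dimensional space with a seminorm, then
\begin{equation}\label{eq:MP}
\E\|\Gamma(\zeta)-\E\Gamma(\zeta)\|\le\tfrac\pi2\E\|\Gamma'(\zeta)\zeta'\|.
\end{equation}
The second is Talagrand's inequality \cite{Tal96,Bou}. Let $Y_i$ be i.i.d.\ random vectors in a normed space, with $\|Y_i\|\le b$ and $\sum_i\E u(Y_i)^2\le V$ for all functionals $u$ of norm at most one. Then $Z=\|\sum_i(Y_i-\E Y_i)\|$ satisfies
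\begin{equation}\label{eq:Tal}
\P\{Z>C(\E Z+\sqrt{Vz}+bz)\}\le e^{-z},\qquad(\E Z^q)^{1/q}\le C(\E Z+\sqrt{Vq}+bq).
\end{equation}

\subsection{Gaussian fields}
Let $\xi=\sqrt{2^p/N}\,\zeta$, where $\zeta$ is a standard Gaussian vector indexed by the cube. Then $\|\xi\|_2=|\zeta|/\sqrt N$, and $\ip\xi u$ has variance $\|u\|_2^2/N$. For an operator $B$ on $L^2$, let $\sigma_B(x)$ be the standard deviation of $(B\xi)(x)$. By \eqref{eq:starq},
\begin{equation}\label{eq:crude}
\E\|B\xi\|_*\le C\sqrt d\,\|\sigma_B\|_q.
\end{equation}
Adding an independent centered Gaussian vector and using Jensen's inequality, we also see that
\begin{equation}\label{eq:compare}
B_1B_1^*\preceq B_2B_2^*\quad\Longrightarrow\quad\E\|B_1\xi\|_*\le\E\|B_2\xi\|_*.
\end{equation}

The next two lemmas replace $\sqrt d$ by $\sqrt r$. We truncate the field, spread out the excess with the flat kernel, and repeat. Iterated truncation is familiar from \cite{LKK,LV}; here \eqref{eq:MP} makes the excess Gaussian again at each step. In both lemmas we assume $r\le c_0d$ and take $\Psi,A,\eta$ from Lemma~\ref{lem:kernel}. By decreasing $c_0$, we may assume that $d$ exceeds any given absolute constant.

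\begin{lemma}\label{lem:gauss}
If $\|B\|\le1$ and $\|\sigma_B\|_q\le1$, then $\E\|B\xi\|_*\le C\sqrt r\,\|\sigma_B\|_q^{2/3}$.
\end{lemma}

\begin{proof}
Let $Q$ be the best constant in place of $C\sqrt r$; it is finite by \eqref{eq:crude}. Fix $B$ and put $\tau=\|\sigma_B\|_q$. If $\tau\le d^{-3/2}$, then \eqref{eq:crude} gives $\E\|B\xi\|_*\le C\tau^{2/3}$. Suppose $\tau>d^{-3/2}$, and define $T>0$ by $e^{-T^2/4}=\tau/(12A^{3/2})$. Put
\[
G=B\xi,\quad\bar\sigma=\sigma_B+\tau,\quad\chi(z)=\min\{1,(|z|-T)_+\},\quad
\Gamma=\bar\sigma\int_0^{G/\bar\sigma}\chi,\quad v=\chi(G/\bar\sigma).
\]
Since $|G-\Gamma|\le(T+1)\bar\sigma$ pointwise, \eqref{eq:starq} gives
\[
\|G-\Gamma\|_*\le2e(T+1)\tau\le C\sqrt r\,\tau^{2/3}.
\]
The field $\Gamma$ is odd in $\xi$, so it has mean zero. Let $\xi'$ be an independent copy of $\xi$, and let $B'u=A^{-1}\Psi*(vu)$. By \eqref{eq:MP}, and then \eqref{eq:compare} conditionally on $\xi$,
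\[
\E\|\Gamma\|_*\le\tfrac\pi2\E\|vB\xi'\|_*\le\tfrac\pi2\E\|v\xi'\|_*=\tfrac\pi2A\E\|B'\xi'\|_*.
\]
We have $\|B'\|\le1$ and $\sigma_{B'}(x)=\|\Psi_xv\|_2/(A\sqrt N)\le1$. So the definition of $Q$ and Jensen's inequality give
\[
\E\|\Gamma\|_*\le\tfrac\pi2AQ\,(\E\|\sigma_{B'}\|_q)^{2/3}.
\]
Since $\E v(y)^2\le e^{-T^2/2}$ for every $y$, we have $\E\sigma_{B'}(x)\le e^{-T^2/4}$. Moreover, $\zeta\mapsto v$ is $(\tau\sqrt N)^{-1}$-Lipschitz into $L^2$. As $\|\Psi\|_\infty\le\eta N$, the function $\zeta\mapsto\sigma_{B'}(x)$ is $(\eta/\tau)$-Lipschitz. Gaussian concentration and $\tau^2>d^{-3}$ now yield
\[
\E\|\sigma_{B'}\|_q\le\max_x(\E\sigma_{B'}(x)^q)^{1/q}\le e^{-T^2/4}+\frac{C\sqrt q\,\eta}\tau\le\frac\tau{6A^{3/2}}\le\frac\tau{(\pi A)^{3/2}}.
\]
Thus $\E\|\Gamma\|_*\le\frac12Q\tau^{2/3}$. We have shown that $Q\le C\sqrt r+Q/2$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:gauss2}
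For any operator $B$, if $\|\sigma_B\|_q\le\tau$ and $\|\sigma_{BB^*}\|_q\le\tau$, then $\E\|B\xi\|_*\le C\sqrt r\,(\tau^{2/3}+\tau)$.
\end{lemma}

\begin{proof}
If $\tau>1$, replace $B$ by $B/\tau$. So we may assume $\tau\le1$. Let $P_0,P_1,\dots$ be the spectral projections of $B^*B$ for $[0,1]$ and for $(4^{l-1},4^l]$, $l\ge1$. Put $B_l=BP_l$. Then $\|B_l\|\le2^l$ and $\sigma_{B_0}\le\sigma_B$. For $l\ge1$ we have $B_lB_l^*\preceq4^{1-l}(BB^*)^2$, so $\sigma_{B_l}\le2^{1-l}\sigma_{BB^*}$. Lemma~\ref{lem:gauss} applied to $2^{-l}B_l$ gives $\E\|B_l\xi\|_*\le C\sqrt r\,2^{-l/3}\tau^{2/3}$. Sum over $l$.
\end{proof}

\subsection{Random samples}

\begin{proposition}\label{prop:width}
Let $s_1,\dots,s_m$ be independent with density $f\le\Delta/2^p$, and let $\zeta_1,\dots,\zeta_m$ be independent standard Gaussians, independent of the sample. If $m\ge CN_*$, then
\[
\E\sup_{F\in W,\ \|F\|_1\le1}\ \frac1m\sum_{i=1}^m\zeta_iF(s_i)\le C\sqrt{\Delta N_*/m}.
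\]
\end{proposition}

\begin{proof}
Put $\mu=\Delta m/2^p$, and define $v\ge0$ by letting $\mu v(y)^2$ be the multiplicity of $y$ in the sample. Given the sample, the process above has the same law as $\sqrt{\Delta N/m}\,\ip{v\xi}F$. So we must prove that $\E\|v\xi\|_*\le C\sqrt r$.

\emph{Case 1: $r>c_0d$.} In this case only, take $\Psi=\sum_{|J|\le d}w_J$ and $A=\eta=1$. For $Bu=A^{-1}\Psi*(vu)$ we have $\|v\xi\|_*=A\|B\xi\|_*$ and
\begin{equation}\label{eq:sigmaB}
\sigma_B(x)^2=\frac1{A^2N\Delta m}\sum_{i=1}^m\Psi(xs_i)^2.
\end{equation}
This sum has mean at most $1$, and its terms lie in $[0,\eta^2N/m]\subset[0,1/q]$. By \eqref{eq:Tal}, $\E\|\sigma_B\|_q\le C$. Now \eqref{eq:crude} gives the bound $C\sqrt d\le C\sqrt r$.

\emph{Case 2: $r\le c_0d$ and $d\le p/2$.} Define $B$ in the same way, using the flat kernel. Here $r$ and $A$ are absolute constants. As before, \eqref{eq:sigmaB} gives $\E\|\sigma_B\|_q\le C$. Next,
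\[
\sigma_{BB^*}(x)=\frac{\|\Psi*(v^2\Psi_x)\|_2}{A^2\sqrt N}=\Big\|\sum_{i=1}^mY_i\Big\|_2,\qquad Y_i=\frac{\Psi(xs_i)\,\Psi_{s_i}}{A^2\sqrt N\Delta m}.
\]
The three bounds of Lemma~\ref{lem:kernel}, together with $\E v^2\le1$ and $m\ge N$, give
\[
\Big\|\sum_i\E Y_i\Big\|_2\le1,\qquad\sum_i\E\|Y_i\|_2^2\le1,\qquad\|Y_i\|_2\le\eta,\qquad\sum_i\E\ip{Y_i}u^2\le\eta^2\|u\|_2^2.
\]
By \eqref{eq:Tal}, $\E\|\sigma_{BB^*}\|_q\le C$. Apply Lemma~\ref{lem:gauss2} conditionally on the sample.

\emph{Case 3: $r\le c_0d$ and $d>p/2$.} Now $2^p\le2N$, so $\mu\ge Cr$ with a constant as large as we wish. By \eqref{eq:compare}, $\E_\xi\|v\xi\|_*$ increases with the multiplicities. A Poisson variable of mean $m$ is at least $m$ with probability at least $1/2$. So, losing a factor $2$, we may replace the multiplicities by independent Poisson variables of means $mf(y)$. We may then increase all these means to $\mu$.

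Lemma~\ref{lem:gauss} for $B=I/\sqrt2$ gives $\E\|\xi\|_*\le C\sqrt r$. By \eqref{eq:compare}, this takes care of $v\mathbf 1_{\{v\le2\}}\xi$. For the remainder $\tilde v=v\mathbf 1_{\{v>2\}}$, let $Bu=A^{-1}\Psi*(\tilde vu)$. Both $\sigma_B(x)^2$ and $\sigma_{BB^*}(x)^2$ are at most
\[
\Theta(x)=\sum_y\pi_y\tilde v(y)^4,\qquad\pi_y=\frac{\Psi(xy)^2}{2^pA^2N}.
\]
Here $\sum\pi_y\le1$ and $\sum\pi_y^2\le\eta^2$. Poisson tail bounds give $\E\tilde v(y)^4\le Ce^{-c\mu}$ and $(\E\tilde v(y)^{4q})^{1/q}\le Cq^2$. By symmetrization and Khintchine's inequality,
\[
(\E\Theta(x)^q)^{1/q}\le Ce^{-c\mu}+Cq^{5/2}\eta\le A^{-3}.
\]
So $\tau=\|\Theta^{1/2}\|_q$ has mean at most $A^{-3/2}$. Lemma~\ref{lem:gauss2} gives $\E\|\tilde v\xi\|_*=A\E\|B\xi\|_*\le C\sqrt r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dev}]
By homogeneity, it suffices to consider $\|F\|_1\le1$. By symmetrization, contraction, and the comparison of Rademacher with Gaussian averages \cite[Chapters 4 and 6]{LT}, Proposition~\ref{prop:width} bounds the expected largest deviation by $C\sqrt{\Delta N_*/m}$. All Fourier coefficients of $F$ lie in $[-1,1]$, so $\|F\|_\infty\le N$ and $\E_fF^2\le\Delta N$. Apply \eqref{eq:Tal} with $b=N/m$, $V=\Delta N/m$ and $z=\log(1/\gamma)$.
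\end{proof}

\section{Proof of Theorem~\ref{thm:A}}\label{s:match}

We say that real weights $\omega_1,\dots,\omega_m$ \emph{match} a vector $a\in\R^N$ if $\frac1m\sum_i\omega_iw(s_i)=a$. Weights that match $a_X$ have average $1$. If they are nonnegative, the masses $\omega_i/m$ form a density on $S$ with the same marginals as $X$.

\begin{theorem}\label{thm:match}
Let $X$ and $S$ be independent samples from densities $f$ and $g$, where $2^pf\le\Delta$ and $\kappa^{-1}\le2^pg\le\kappa$. Let $\delta,\gamma\in(0,1/2]$ and
\[
\min(n,m)\ge C\Delta^2\kappa^5\delta^{-2}N_*\log(1/\gamma).
\]
Then with probability at least $1-\gamma$ there are weights that match $a_X$ and satisfy $|\omega_i-f(s_i)/g(s_i)|\le\delta$ for all $i$.
\end{theorem}

\begin{proof}
Note that $f/g\le\Delta\kappa$. Three applications of Theorem~\ref{thm:dev} show that, with probability at least $1-\gamma$, all $F\in W$ satisfy
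\begin{equation}\label{eq:three}
\E_S|F|\ge\frac{\|F\|_1}{2\kappa},\qquad\Big|\E_S\frac fgF-\E_fF\Big|\le\frac{\delta\|F\|_1}{4\kappa},\qquad|\E_XF-\E_fF|\le\frac{\delta\|F\|_1}{4\kappa}.
\end{equation}
Hence the functional $F\mapsto\E_XF-\E_S(f/g)F$ is bounded on $W$ by $\delta\E_S|F|$. By the Hahn--Banach theorem it equals $\frac1m\sum_ie_iF(s_i)$ for some $|e_i|\le\delta$. Take $\omega_i=f(s_i)/g(s_i)+e_i$.
\end{proof}

For regular $f$ and $g$, the weights are positive once $\delta<\min f/g$. This proves the first claim of Theorem~\ref{thm:A}. The second claim is part (a) below. Part (b) shows that $n\gtrsim N$ is needed for bounded weights, however large $m$ is.

\begin{proposition}\label{prop:matchlower}
Let $X$ and $S$ be independent uniform samples. Each of the following holds with probability at least $1/2$.
\begin{enumerate}[(a)]
\item If $n\ge N$ and $m\le cN_*$, then no weights match $a_X$.
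\item If $b\ge1$ and $n\le cN/b^2$, then no weights in $[-b,b]$ match $a_X$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Condition on $S$ and $x_2,\dots,x_n$. Matching forces $w(x_1)$ into a fixed subspace of dimension at most $m+1$. Since $\E w(x_1)w(x_1)^{\mathsf T}=I$ and $|w(x_1)|^2=N$, this has probability at most $(m+1)/N$. That suffices unless $z=D^2/p$ exceeds a large absolute constant.

In the remaining case put $M=2^pe^{-z}$. This number is large, since $z\le p/4$. As $m\le2^pz/2$, the number of points missed by $S$ has mean at least $M$, and its variance is at most its mean. So it is at least $M/2$ with probability at least $3/4$. Hoeffding's inequality gives $2^p-N\le2^pe^{-2z}\le M/4$. On this event, the polynomials in $W$ that vanish on $S$ form a space of dimension at least $M/4$. One of them, $F$, therefore takes at least $M/4$ distinct values.

Matching forces $\sum_jF(x_j)=0$. The Kolmogorov--Rogozin inequality \cite{Rog} says that if all atoms of a distribution have mass at most $1-\pi$, then all atoms of its $n$-fold convolution have mass at most $C/\sqrt{n\pi}$. Here $\pi\ge cM/2^p$ and $n\ge2^{p-1}$. So the conditional probability of matching is at most $C/\sqrt M\le1/4$.

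(b) The variables $\ip{w(x_j)}{w(x_l)}$, $j<l$, are pairwise independent with mean $1$ and variance $N-1$. By Chebyshev's inequality, $|a_X|^2\ge N/(2n)$ with probability at least $1-8/N$. Let $F=F_{a_X}$. By Markov's inequality, $\E_S|F|\le10|a_X|$ with probability at least $0.9$. Matching would give $|a_X|^2=\E_XF\le b\E_S|F|$, and hence $n\ge N/(200b^2)$. Finally, $N\ge1/c$ is large.
\end{proof}

\section{Selection rule}\label{s:select}

We now choose matching weights that depend smoothly on $a_X$. The construction is a penalized form of the bounded calibration used in survey sampling \cite{DS}. Fix parameters $0\le\alpha\le1\le\Delta$ and $0<\delta\le1/2$. The symbols $K,K_0,K_1,K_2$ denote quantities of the form $(e^d\Delta/\delta)^C$.

Call $S$ \emph{well conditioned} if $\frac12\|F\|_2^2\le\E_SF^2\le2\|F\|_2^2$ for all $F$ of degree at most $2d$. This is a condition on the eigenvalues of a matrix of order at most $N^2$. By \eqref{eq:hyper}, it implies $\E_SF_\theta^4\le2\cdot9^d|\theta|^4$. H\"older's inequality then gives
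\begin{equation}\label{eq:moments}
\E_S|F_\theta|\ge\frac{|\theta|}{4\cdot3^d},\qquad\E_S|F_\theta|^3\le2\cdot3^d|\theta|^3 .
\end{equation}

Define a convex function $\phi$ by $\phi(0)=0$ and
\[
\phi'(z)=\frac{\Delta+\alpha}2+\Big(\frac{\Delta-\alpha}2+\delta\Big)\frac2\pi\arctan z.
\]
Then $\alpha-\delta<\phi'<\Delta+\delta$, $\frac{\delta}{2(1+z^2)}\le\phi''(z)\le\Delta$ and $|\phi'''|\le\Delta$. With $R=64\cdot3^d(\Delta/\delta)^2$, let
\[
\Lambda(\theta)=\E_S\phi(F_\theta)+\Pi(\theta),\qquad\Pi(\theta)=\frac{(|\theta|-R)_+^3}{|\theta|},\quad\Pi(0)=0.
\]
For $a\in\R^N$, let $\theta(a)$ be the minimizer of $\Lambda(\theta)-\ip a\theta$.

\begin{lemma}[Smooth selection]\label{lem:select}
Let $S$ be well conditioned.
\begin{enumerate}[(a)]
\item The map $a\mapsto\theta(a)$ is well defined on $\R^N$. Its derivative is bounded by $K_0$ and is $K_0$-Lipschitz, in the operator norm.
\item If some weights in $[\alpha-\delta/2,\Delta+\delta/2]$ match $a$, then so do the weights $\phi'(F_{\theta(a)}(s_i))$.
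\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $|\theta|\ge R$ we have $\Pi(\theta)=|\theta|^2-3R|\theta|+3R^2-R^3/|\theta|$. Thus $\Pi$ is convex and $C^2$, its Hessian is $C$-Lipschitz, and $\nabla^2\Pi\succeq I/2$ for $|\theta|\ge2R$. For $|\theta|\le2R$ and $|u|=1$, the Cauchy--Schwarz inequality and \eqref{eq:moments} give
\[
\E_S\phi''(F_\theta)F_u^2\ge\frac\delta2\,\frac{(\E_S|F_u|)^2}{\E_S(1+F_\theta^2)}\ge\frac\delta{32\cdot9^d(1+8R^2)}.
\]
So $H=\nabla^2\Lambda$ satisfies $H\succeq I/K_1$ everywhere. By the third moment bound in \eqref{eq:moments}, $H$ is $K_1$-Lipschitz. Therefore $\theta(\cdot)=(\nabla\Lambda)^{-1}$ is well defined. Its derivative $H(\theta(a))^{-1}$ is bounded by $K_1$ and is $K_1^4$-Lipschitz.

(b) For $\omega\in[\alpha-\delta/2,\Delta+\delta/2]$ and $z>0$, both $\phi'(z)-\omega$ and $\omega-\phi'(-z)$ are at least $\delta/2-\Delta\min(1,1/z)$. Integrating, we obtain
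\[
\phi(z)-\omega z\ge\frac\delta4|z|-\frac{4\Delta^2}\delta\qquad(z\in\R).
\]
Let $\theta=\theta(a)$. Comparing it with $0$ and using the given weights, we get
\[
0\ge\Lambda(\theta)-\ip a\theta\ge\frac\delta4\E_S|F_\theta|-\frac{4\Delta^2}\delta.
\]
By \eqref{eq:moments}, $|\theta|\le R$. Hence $\nabla\Pi(\theta)=0$, and the equation $\nabla\Lambda(\theta)=a$ is the claim.
\end{proof}

\section{Clipping}

The \emph{sensitivity} of a real function of the data is its largest change between adjacent datasets. Lipschitz extension is a standard way to reduce it, and convex programs have been used to compute such extensions for graph statistics \cite{RS,CDD}. We need one for a smooth function of the mean $a_X$.

Fix $\ell>0$ and put
\[
\cl(z,y)=\min\Big\{\ell,\ z+\frac{y-z^2+(|z|-\ell)_+^2}\ell\Big\},\qquad y\ge z^2.
\]
This function is concave, since $z^2-(|z|-\ell)_+^2$ is convex. It takes values in $[-2\ell,\ell]$, and $\cl(z,z^2)=z$ for $|z|\le\ell$.

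Let $\psi:\R^N\to\R$ be convex with $1$-Lipschitz gradient. Its Legendre transform $\psi^*$ is then $1$-strongly convex. Writing $w_j=w(x_j)$, define
\begin{equation}\label{eq:sdp}
\tilde\psi(X)=\sup_{U\succeq uu^{\mathsf T}}\Big\{\frac1n\sum_{j=1}^n\cl\big(\ip u{w_j},\ip{Uw_j}{w_j}\big)-\psi^*(u)+\frac{|u|^2-\tr U}2\Big\}.
\end{equation}
Here a concave function of $(u,U)$ is maximized over a convex set.

\begin{lemma}[Clipping]\label{lem:clip}
The function $\tilde\psi$ has sensitivity at most $3\ell/n$. Moreover, $\tilde\psi(X)=\psi(a_X)$ whenever
\begin{equation}\label{eq:typical}
\|\E_Xww^{\mathsf T}\|\le\ell/2\qquad\text{and}\qquad\max_j|\ip{\nabla\psi(a_X)}{w_j}|\le\ell .
\end{equation}
\end{lemma}

\begin{proof}
The supremum is finite, since $\psi^*\ge-\psi(0)$. Changing one record changes the objective by at most $3\ell/n$ at every point, which proves the first claim.

Assume \eqref{eq:typical} and let $u_0=\nabla\psi(a_X)$. At $(u_0,u_0u_0^{\mathsf T})$ the objective equals $\ip{u_0}{a_X}-\psi^*(u_0)=\psi(a_X)$. Now take any feasible $(u,U)$ and put $V=U-uu^{\mathsf T}\succeq0$. Since $(|\ip u{w_j}|-\ell)_+\le|\ip{u-u_0}{w_j}|$, the average in \eqref{eq:sdp} is at most
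\[
\ip u{a_X}+\frac1{\ell n}\sum_j\big(\ip{Vw_j}{w_j}+\ip{u-u_0}{w_j}^2\big)\le\ip u{a_X}+\frac{\tr V+|u-u_0|^2}2.
\]
So the objective is at most $\ip u{a_X}-\psi^*(u)+\frac12|u-u_0|^2$. By the strong convexity of $\psi^*$, this is at most $\psi(a_X)$.
\end{proof}

\section{Privacy and accuracy of the algorithm}\label{s:alg}

\subsection{Algorithm}
In addition to $\alpha,\Delta,\delta$, fix $\gamma\in(0,1/2]$. Set
\[
\lambda=(2\delta-\alpha)_+,\qquad t=\log(\Delta mn/\gamma),\qquad\ell=C\Delta\big(t+4^d(1+t/d)^{d/2}\big).
\]
For well conditioned $S$ and $i\le m$, define
\[
\psi_i^\pm(a)=\frac{|a|^2}4\pm\frac{F_{\theta(a)}(s_i)}{4K_0\sqrt N}.
\]
By Lemma~\ref{lem:select}(a), these functions are $\frac14$-strongly convex, their gradients are $\frac34$-Lipschitz, and $|\nabla\psi_i^\pm(a)|\le|a|/2+1/4$. The algorithm is as follows.

\begin{enumerate}[1.]
\item Draw $s_1,\dots,s_m$ independently and uniformly. If $S$ is not well conditioned, return ``Failure''.
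\item For each $i$, use \eqref{eq:sdp} to compute $z_i=2K_0\sqrt N\,\big(\tilde\psi_i^+(X)-\tilde\psi_i^-(X)\big)$.
\item Let $h_X(i)$ be proportional to $\phi'(z_i)+\lambda$.
\item Output $k$ independent points, each equal to $s_i$ with probability $h_X(i)$.
\end{enumerate}
The \emph{unclipped variant} takes $z_i=F_{\theta(a_X)}(s_i)$ in Step 2. Note that $\delta\le\phi'+\lambda\le3\Delta$, so $\log(\phi'+\lambda)$ is $(\Delta/\delta)$-Lipschitz.

\begin{remark}[Running time]
Evaluating $\theta(a)$ or $(\psi_i^\pm)^*(u)$ is a smooth, strongly convex problem. Its condition number is polynomial in $N$ and $\Delta/\delta$, since $2^d\le N$. In \eqref{eq:sdp}, comparison with $u=\nabla\psi_i^\pm(0)$, $U=uu^{\mathsf T}$ shows that one may restrict to $\tr U\le C\ell$. So all the programs can be solved to $b$ digits in time polynomial in $n,m,N,\Delta/\delta,\log(1/\gamma)$ and $b$. Exact equalities below refer to exact solutions. Solving \eqref{eq:sdp} deterministically to within $\ell/n$ only raises the sensitivity from $3\ell/n$ to $5\ell/n$.
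\end{remark}

\subsection{Privacy guarantee}

\begin{theorem}[Privacy]\label{thm:privacy}
Let $K=(e^d\Delta/\delta)^C$ with a large enough $C$, and let $L=K\big(t+(1+t/d)^{d/2}\big)$. The following hold for every fixed $S$.
\begin{enumerate}[(a)]
\item If $k\le\e n/(L\sqrt N)$, the algorithm is $\e$-differentially private.
\item If $0<\beta\le1/2$, $n\ge KN\log(1/\beta)/\e$ and $k\le\e^2n^2/(KN\log(1/\beta))$, the unclipped variant is $(\e,\beta)$-differentially private.
\end{enumerate}
\end{theorem}

\begin{proof}
Failure does not depend on the data, so assume that $S$ is well conditioned. Let $X,X'$ be adjacent and put $Z=\log(h_X/h_{X'})$.

(a) By Lemma~\ref{lem:clip}, each $z_i$ has sensitivity at most $12K_0\ell\sqrt N/n$. Normalization at most doubles the resulting bound on the log-ratio, so
\[
\max_i|Z(i)|\le\frac{24\Delta K_0\ell\sqrt N}{\delta n}\le\frac{L\sqrt N}n\le\frac\e k.
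\]
This is \eqref{eq:ps}.

(b) Let $G=F_{\theta(a_X)}-F_{\theta(a_{X'})}$. By Lemma~\ref{lem:select}(a), $\|G\|_2\le2K_0\sqrt N/n$. We have $\|G\|_\infty\le\sqrt N\|G\|_2$ and $\E_SG^2\le2\|G\|_2^2$. Also
\[
|Z(i)|\le(\Delta/\delta)\big(|G(s_i)|+\E_S|G|\big),\qquad h_X(i)\le3\Delta/(\delta m).
\]
Therefore $|Z|\le K_2N/n\le1$ and $\E_{h_X}Z^2\le V:=K_2N/n^2$. Since $\E_{h_X}e^{-Z}=1$ and $e^{-z}\le1-z+z^2$ on $[-1,1]$, we also have $\E_{h_X}Z\le V$. Put $b=\log(1/\beta)$. By Bernstein's inequality, the log-likelihood ratio of $k$ draws from $h_X$ is at most
\[
kV+C\sqrt{kVb}+CbK_2N/n\le\e
\]
with probability at least $1-\beta$. This implies $(\e,\beta)$-differential privacy.
\end{proof}

\subsection{Accuracy guarantee}

\begin{theorem}[Accuracy]\label{thm:accuracy}
Let $X$ be drawn independently from a density $f$ with $\alpha\le2^pf\le\Delta$. Assume that
\[
n\ge C\Delta^2\delta^{-2}N_*\log(1/\gamma),\qquad m\ge C\Delta^2\delta^{-2}N^2\log(N/\gamma).
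\]
Then, with probability at least $1-\gamma$, the algorithm succeeds and the following hold for all marginals up to dimension $d$.
\begin{enumerate}[(a)]
\item The marginals of $h_X$ are within $\lambda\le2\delta$ of those of $X$. If $\alpha\ge2\delta$, they are exactly equal.
\item The marginals of $Y$ are within $\lambda+\sqrt{\log(4N/\gamma)/k}$ of those of $X$.
\end{enumerate}
The same is true of the unclipped variant.
\end{theorem}

\begin{proof}
We use the matrix Chernoff inequality \cite{Tro}. Consider a sum of independent positive semidefinite matrices of order $M$, each of norm at most $b$. If its mean has norm at most $\mu$, then with probability at least $1-\gamma$ the sum has norm at most $C(\mu+b\log(M/\gamma))$. If its mean is $I$ and $b\log(M/\gamma)\le c$, then with the same probability its spectrum lies in $[1/2,2]$.

Together with Theorem~\ref{thm:match} for $\kappa=1$, and the bounds $N\le\min(m,n)$ and $N_*\le N^2$, this shows that each of the following fails with probability at most $\gamma/6$:
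\begin{enumerate}[(i)]
\item $S$ is well conditioned;
\item $\|\E_Xww^{\mathsf T}\|\le C\Delta t\le\ell/2$;
\item some weights in $[\alpha-\delta/2,\Delta+\delta/2]$ match $a_X$.
\end{enumerate}
Under (i) and (iii) we have $\ip{a_X}\theta\le(\Delta+\delta)\E_S|F_\theta|\le3\Delta|\theta|$ for all $\theta$, so $|a_X|\le3\Delta$.

We next verify the second condition in \eqref{eq:typical}. Condition on a well conditioned $S$. Fix one of the $2m$ functions $\psi=\psi_i^\pm$ and an index $j\le n$. The vector $u=\nabla\psi(a_X-w_j/n)$ does not depend on $x_j$. Let $b=2+t/d$. By \eqref{eq:hyper} and Markov's inequality,
\[
\P\big\{|\ip u{w_j}|>e^db^{d/2}|u|\big\}\le\Delta e^{-bd}\le\frac\gamma{6mn}.
\]
So, outside an event of probability $\gamma/3$, none of these $2mn$ events occurs. Since $|a_X|\le3\Delta$, we have $|u|\le3\Delta$. Moreover $|\nabla\psi(a_X)-u|\le\sqrt N/n$. Therefore
\[
|\ip{\nabla\psi(a_X)}{w_j}|\le3\Delta e^db^{d/2}+N/n\le\ell .
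\]

Lemma~\ref{lem:clip} now gives $z_i=F_{\theta(a_X)}(s_i)$ for every $i$, so the two variants agree. By Lemma~\ref{lem:select}(b), the weights $\phi'(z_i)$ match $a_X$. Each marginal of $h_X$ is therefore $(P_X+\lambda P_S)/(1+\lambda)$, where $P_X,P_S\in[0,1]$ are the corresponding marginals of $X$ and $S$. This proves (a).

There are at most $2^dN\le N^2$ marginals. So (b) follows from Hoeffding's inequality and a union bound, outside a further event of probability $\gamma/6$.
\end{proof}

\begin{remark}[A reduced space of optimal size]\label{rem:blocks}
Let $b=\lceil C\Delta^2\delta^{-2}N_*\log(n/\gamma)\rceil$. Split $X$ into blocks of sizes between $b$ and $2b$, or keep a single block if $n<b$. For each block, solve a linear program by a fixed rule to find matching weights in $[\alpha-\delta,\Delta+\delta]$. If there are none, set all weights to $1$. Average these weights in proportion to the block sizes, add $\lambda$, and normalize.

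Before normalization the weights are at least $\delta$ and have average $1+\lambda$. One record changes each of them by at most $4\Delta b/n$. So this sampler is $\e$-differentially private for $k\le\e\delta n/(4\Delta b)$. The first two events in \eqref{eq:three} are common to all blocks, and the third holds for all blocks by a union bound. Thus conclusions (a) and (b) of Theorem~\ref{thm:accuracy} hold as soon as $\min(n,m)\ge C\Delta^2\delta^{-2}N_*\log(1/\gamma)$.
\end{remark}

\section{Optimality}\label{s:lower}

The last theorem puts no restriction on the support of $h_X$ or on the running time. It applies to samplers that use a random $S$ after fixing a favorable $S$. The proof correlates the output with one record, as in fingerprinting arguments \cite{BUV}.

\begin{theorem}[Optimality]\label{thm:lower}
Let $N\ge6$. Suppose that, for a uniform sample $X$ of size $n$, the density $h_X$ has the same marginals up to dimension $d$ as $X$ with probability at least $0.9$. Consider $k$ independent draws from $h_X$.
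\begin{enumerate}[(a)]
\item If they are $\e$-differentially private, then $k\le18\e n/\sqrt N$.
\item If they are $(\e,\beta)$-differentially private with $0<\beta\le(\e/32n)^2$, then
\[
k\le\max\Big\{\log(1/\beta),\ \frac{C\e^2n^2}{N\log(1/\beta)}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X,X',X''$ be uniform samples that share all records except the first, with independent first records $x,x',x''$. Put $h_0=h_{X''}$, $v=w(x)-w(x')$ and
\[
Z(y)=\ip v{w(y)-\E_{h_0}w}.
\]
Then $\E_{h_0}Z=0$ and $|Z|\le4N$. Since $\E\ip{w(x)}{w(x')}^2=N$, we have $|v|^2\ge N$ with probability at least $1-4/N$. The vector $v$ is independent of $X''$, and $\E vv^{\mathsf T}\preceq2I$. So $\E_{h_0}Z^2\le20N$ with probability at least $0.9$.

As $0.3+4/N<1$, we can fix an outcome where both bounds hold and where $h_X$ and $h_{X'}$ have exact marginals. Then $\E_{h_X}Z-\E_{h_{X'}}Z=|v|^2/n$. Hence one of these two densities, call it $h$, satisfies
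\begin{equation}\label{eq:gap}
|\E_hZ|\ge N/(2n).
\end{equation}

(a) By \eqref{eq:ps}, $|h-h_0|\le(2\e/k)h_0$. So $|\E_hZ|\le2\e\sqrt{20N}/k$, and \eqref{eq:gap} gives the claim.

(b) Let $b=\log(1/\beta)$, assume $k\ge b$, and put $k'=\lfloor k/b\rfloor$. Let $P$ and $Q$ be the laws of $k'$ draws from $h$ and $h_0$. We claim that every event $E$ satisfies
\begin{equation}\label{eq:events}
|P(E)-Q(E)|\le C(\e/b)\,Q(E)^{3/4}+\sqrt\beta .
\end{equation}
Let $u\ge u'$ be these two probabilities; we may assume $u\ge\sqrt\beta$. Take $j=\max\{1,\lfloor b/(2\log(e/u))\rfloor\}$. Then $jk'\le k$ and $u^j\ge\sqrt\beta$. Privacy, applied to the event that $j$ disjoint groups of draws all lie in $E$, gives
\[
u^j\le e^\e(u')^j+\beta\le e^\e(u')^j+(\e/2)u^j.
\]
Thus $u'\ge e^{-2\e/j}u$. It follows that $u\le e^2Q(E)$ and $u-u'\le(8\e/b)\,u\log(e/u)$, which proves \eqref{eq:events}.

Let $\bar Z$ be the average of $Z$ over the $k'$ draws. Chebyshev's inequality gives $Q\{|\bar Z|>z\}\le20N/(k'z^2)$. Integrate \eqref{eq:events} for the events $\{\pm\bar Z>z\}$ over $0\le z\le4N$. With \eqref{eq:gap}, this yields
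\[
\frac N{2n}\le\frac{C\e}b\sqrt{\frac N{k'}}+8N\sqrt\beta .
\]
The last term is at most $N/(4n)$, and $k'\ge k/(2b)$. Rearranging completes the proof.
\end{proof}

In the range of Theorem~\ref{thm:privacy}(b), the second term in the maximum is the larger one. Theorems~\ref{thm:privacy}, \ref{thm:accuracy} and~\ref{thm:lower}, with $\delta=\alpha/2$, therefore give all parts of Theorem~\ref{thm:B}.

\end{document}
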